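# Private Coresets in Symmetric Norms: $\ell_\infty$ Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for $k$-means or $k$-median replaces a dataset by one on which every set of $k$ centers has nearly the same cost. Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi showed that differentially private (DP) coresets are hard to compute in $\ell_\infty$, and asked what happens in other metrics. We answer this question for all symmetric norms. The complexity is governed by the dimension $\kappa$ of the largest approximate copy of $\ell_\infty$ that the norm contains on disjointly supported vectors.

We give an $\varepsilon$-DP algorithm that outputs a $(1\pm\alpha)$-coreset in time $\Psi\cdot\mathrm{poly}(n)$ with normalized additive error $\Psi\cdot\mathrm{polylog}(n)/(\varepsilon n)$, where $\Psi=(kd)^{(2/\alpha)^{O(\log\kappa)}}$. For constant $\alpha$, the factor $\Psi$ is polynomial in every $\ell_p$ with $1\le p<\infty$, and in every symmetric norm of finite cotype.

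We also prove two converses. Assuming subexponentially secure one-way functions, quasi-polynomial time is achievable exactly when $\kappa$ is polylogarithmic in $d$. Assuming a parameterized form of one-way functions, a fixed norm admits polynomial time exactly when it has finite cotype.

## 1 Introduction

Differential privacy [DMNS06] limits what the output of a computation can reveal about one record. Every analysis of the data spends some of the privacy budget, so it is attractive to release a single private dataset on which all later analyses can be run.

For clustering, that dataset is a *coreset*. It preserves the cost of every set of $k$ centers up to a factor $1\pm\alpha$ and an additive error $\beta$. Feldman, Fiat, Kaplan and Nissim [FFKN09] showed that accurate private coresets exist. Their constructions, and later ones such as that of [GKM20], take time exponential in the dimension $d$.

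Ghazi et al. [GGK+26] gave the first evidence that this cost can be inherent. Assuming one-way functions, they ruled out polynomial-time private $3$-means coresets in $\ell_\infty$ for some constant $\alpha,\beta>0$. In the Euclidean metric their bound needs $\alpha,\beta=\Theta(1/d^2)$. They asked whether constant-factor hardness holds there too, whether their results extend to $k$-median, and what happens in other metric spaces. These questions are instances of a general one:

> *Which geometric property of a norm decides whether private coresets can be computed efficiently?*

### 1.1 Our Contributions

We identify this property for *symmetric* norms, those invariant under permutations and sign changes of the coordinates. They include the $\ell_p$, Orlicz, Lorentz and top-$t$ norms.

The *cube number* $\kappa$ of a norm is the largest number of disjointly supported vectors, each of norm at least $1$, whose sum has norm at most $2$. Such vectors span a copy of $\ell_\infty^\kappa$ with distortion at most $2$. For $\ell_p^d$ the cube number is $\min(d,\lfloor 2^p\rfloor)$. All our results hold for both $k$-means and $k$-median.

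- **An algorithm for every symmetric norm (Theorem 5).** We give a pure-DP coreset algorithm whose running time and additive error are governed by $(kd)^{(2/\alpha)^{O(\log\kappa)}}$. It needs only an upper bound on $\kappa$ and the ability to evaluate the norm. For constant $\alpha$ it is polynomial in $n$, $k$ and $d$ whenever $\kappa$ is bounded. This covers $\ell_1$, every other $\ell_p$ with $p<\infty$, and Orlicz norms with the $\Delta_2$ condition. The result is unconditional.

- **A dichotomy for quasi-polynomial time (Theorem 15).** Assume subexponentially secure one-way functions. A sequence of symmetric norms then admits quasi-polynomial-time private coresets of every constant accuracy if and only if $\kappa\le\mathrm{polylog}(d)$. For $\ell_p^d$ the condition is $p=O(\log\log d)$.

- **A dichotomy for polynomial time (Theorem 19).** Assume parameterized one-way functions (Assumption 18). A fixed symmetric norm on finitely supported sequences then admits polynomial-time private coresets of every constant accuracy if and only if $\kappa$ stays bounded as $d$ grows. This is the classical condition of *finite cotype*.

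Among symmetric norms, then, the obstruction found in [GGK+26] is the only one. In particular, their constant-factor hardness extends neither to the Euclidean metric nor to any other finite $\ell_p$.

### 1.2 Technical Overview

**The algorithm.** We hash the records into polynomially many cells and release noisy one-way marginals for each cell. We then round these marginals to a synthetic point. Privacy is immediate. The work lies in finding a hash of only $O(\log kd)$ bits for which the synthetic point has the right distances to $k$ unknown centers.

After rounding, a vector has $O(\log d)$ level sets, and up to permutation it is one of polynomially many *shapes*. Given the shapes of $x$ and $c$, the distance $\|x-c\|$ depends only on the sizes of the intersections of their level sets. The absence of large cubes helps in two ways.

1. A small fraction of every level carries little norm. So only intersections between levels of comparable size matter, and only approximately. A few random subsets of the coordinates suffice to estimate these.
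2. The levels can be weighted so that any set of levels of small weight carries little norm. Protecting each level against all $k$ centers would take $\log k\cdot\log d$ bits in total. We instead divide $O(\log k)$ bits among the levels in proportion to their weights.

Large levels survive the rounding of the marginals by concentration. Levels with fewer than about $\log k$ coordinates do not concentrate well enough. For these, the same hash acts as a Bloom filter and restricts where the rounding can place coordinates.

The resulting error is proportional to the distance from the records to a set of public anchors. Clustering the synthetic data gives better anchors, and $O(\log n)$ rounds make the error multiplicative.

**Hardness.** Inside a large cube, the reduction of [GGK+26] works with small changes. The harder case is a cube number that grows arbitrarily slowly. Here symmetry provides many disjoint copies of each direction of the cube, so one direction can store a symbol from a large alphabet. Synthetic points need not resemble valid encodings, and we know almost nothing about the norm at such points. We control them by reflection: subtracting twice a restriction of $y$ from $y$ leaves its norm unchanged.

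### 1.3 Related Work

Efficient private algorithms that output Euclidean *centers* are well developed [KS18, GKM20, DHS24]. The $(1\pm\alpha)$-coreset of [GKM20, Lemma 42] has running time and additive error exponential in $d$, and is applied there after a random projection. The published efficient summaries in high dimension that we know of are Euclidean and lose a constant factor, as in [KS18] and the semi-coresets of [CDG+26]. Cryptographic hardness of synthetic data goes back to [DNR+09, UV20].

Several of our tools have earlier sources.

- Rounding a vector to level sets is standard for symmetric norms [BBC+17], and the polynomial count of shapes follows the net of [ANN+17].
- Lemma 3 is James's blocking argument [Jam64]. Lemma 9 is an elementary control-measure statement in the spirit of [KR83].
- Our hash is related to Bloom filters [Blo70] and the sketches of [KOR00].
- Partitioning the data and rounding the means of the parts appears in private microaggregation [BSV21]. It also resembles correlation rounding [BRS11].
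- Section 5 uses a Hadamard encoding, as in parameterized inapproximability [Lin21]. It supplies witnesses through a Nisan–Wigderson design [NW94], as in Krajíček's argument [Kra11].

## 2 Preliminaries

Throughout, $n,d\ge2$ and $z\in\{1,2\}$. The vector $x_U$ agrees with $x$ on the set $U$ and is zero elsewhere. For weights $w$ we write $w(B)=\sum_{\ell\in B}w_\ell$. Hidden constants are absolute unless stated otherwise.

### 2.1 Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ of equal size that differ in one record. It is *$\varepsilon$-DP* if this holds with $\delta=0$.

Post-processing preserves privacy, and privacy parameters add under adaptive composition. Adding independent Laplace noise of scale $s/\varepsilon$ to a vector of $\ell_1$-sensitivity $s$ is $\varepsilon$-DP [DMNS06].

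### 2.2 Coreset Estimation

Let $\mathbb B$ be the unit ball of a norm on $\mathbb R^d$. Put $\mathrm{cost}_C(x)=\mathrm{dist}(x,C)^z$, and let $\mathrm{cost}_C(D)$ be its average over $D$. The case $z=1$ is $k$-median and $z=2$ is $k$-means.

**Definition 2.** A finite list $\tilde D$ of points of $\mathbb R^d$ is a *$(k,\alpha,\beta)$-coreset* of $D\in\mathbb B^n$ if, for every nonempty $C\subseteq\mathbb B$ with $|C|\le k$,
$$|\mathrm{cost}_C(\tilde D)-\mathrm{cost}_C(D)|\le\alpha\,\mathrm{cost}_C(D)+\beta .$$

Now fix a norm on $\mathbb R^d$ for each $d$, and a constant $\varepsilon>0$. A *polynomial-time private estimator of accuracy $(\alpha,\beta)$* is an $(\varepsilon,1/n^{\omega(1)})$-DP algorithm such that, for some constant $\nu$:

- it runs in time $(nkd)^\nu$;
- whenever $n\ge(kd)^\nu$, it returns a $(k,\alpha,\beta)$-coreset with probability at least $2/3$.

A *quasi-polynomial-time* estimator is defined by replacing both polynomials with quasi-polynomials.

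Unlike [GGK+26], we treat $k$ as part of the input and allow coreset points outside $\mathbb B$. The latter freedom is not needed for constant $\beta$, as noted at the end of Section 3.

We describe the algorithm with exact arithmetic and exact norm evaluations. This is for readability: the released counters are integers, so discrete noise can be used, and approximate values of the norm suffice.

### 2.3 Symmetric Norms and Cubes

A symmetric norm is monotone: if $|x|\le|y|$ coordinatewise, then $\|x\|\le\|y\|$. We normalize $\|e_1\|=1$, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$.

For $t\ge1$, let $\kappa(t)$ be the largest number of disjointly supported vectors of norm at least $1$ whose sum has norm at most $t$. The cube number is $\kappa=\kappa(2)\ge2$.

**Lemma 3.** $\kappa(st)+1\le(\kappa(s)+1)(\kappa(t)+1)$. Hence, for every integer $j\ge1$,
$$\kappa(2^j)<(\kappa+1)^j\qquad\text{and}\qquad\kappa(2^{1/j})\ge(\kappa+1)^{1/j}-1 .$$

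*Proof.* Take $(\kappa(s)+1)(\kappa(t)+1)$ disjoint vectors of norm at least $1$, and split them into $\kappa(t)+1$ groups of size $\kappa(s)+1$. Each group sums to a vector of norm more than $s$. Dividing these sums by $s$ shows that the total has norm more than $st$. ∎

A symmetric norm on finitely supported sequences has finite cotype if and only if its restrictions to $\mathbb R^d$ have bounded cube numbers [LT79, Section 1.f]. We use this fact only to name the condition.

### 2.4 Dependent Rounding

**Theorem 4 ([GKPS06, PS97]).** Let $N_1,\dots,N_L$ be positive integers, and let
$$\mathcal K=\Big\{p\in[0,1]^{d\times L}:\ \textstyle\sum_\ell p_{i\ell}\le1\text{ for all } i,\ \ \sum_ip_{i\ell}=N_\ell\text{ for all }\ell\Big\}.$$
Given $p\in\mathcal K$, one can sample in polynomial time disjoint sets $S'_1,\dots,S'_L\subseteq[d]$ with $|S'_\ell|=N_\ell$ and $\Pr[i\in S'_\ell]=p_{i\ell}$. Moreover, for every $\ell$, every nonempty $T\subseteq[d]$ and every $u>0$,
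$$\Pr\Big[\,\big||S'_\ell\cap T|-\textstyle\sum_{i\in T}p_{i\ell}\big|>u\Big]\le2e^{-2u^2/|T|}.$$

This is bipartite dependent rounding. The tail bound follows from the negative correlation of the edges at each vertex.

## 3 An Algorithm for Symmetric Norms

This section proves our main result.

**Theorem 5.** Let $\|\cdot\|$ be a symmetric norm on $\mathbb R^d$ with cube number at most $\kappa$, and let $\alpha,\varepsilon\in(0,1]$. For some $\Psi=(kd)^{(2/\alpha)^{O(\log\kappa)}}$, there is an $\varepsilon$-DP algorithm that runs in time $\Psi\cdot\mathrm{poly}(n)$ and, with probability at least $2/3$, outputs a $(k,\alpha,\beta)$-coreset with
$$\beta=\frac{\Psi\cdot\mathrm{polylog}(n)}{\varepsilon n}.$$

We derive it from a version in which the error may depend on a public set of anchors.

**Theorem 6.** Let $\theta\le1/2$ be a power of two, and let $M=(\kappa+1)^{\log_2(1/\theta)}$. Let $A\subseteq\mathbb B$ be a public nonempty set of at most $k$ points. There is an $\varepsilon$-DP algorithm that runs in time $(kd)^{M^{O(1)}}\mathrm{poly}(n)$ with the following guarantee. With probability at least $1-\frac1{3n}$, every nonempty $C\subseteq\mathbb B$ with $|C|\le k$ satisfies
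$$|\mathrm{cost}_C(\tilde D)-\mathrm{cost}_C(D)|\le\alpha'\big(\mathrm{cost}_C(D)+\mathrm{cost}_A(D)\big)+\beta',\tag{1}$$
where $\alpha'=O(\sqrt\theta)$ and $\beta'=(kd)^{M^{O(1)}}\mathrm{polylog}(n)/(\varepsilon n)$.

*Proof of Theorem 5 from Theorem 6.* Run Theorem 6 for $\lceil\log_2n\rceil+1$ rounds, dividing the privacy budget equally, and return the last output. All rounds succeed with probability at least $2/3$. Let $C^*$ minimize $\mathrm{cost}_C(D)$ over sets of at most $k$ points of $\mathbb B$, and let $\mathrm{OPT}$ be its cost.

Start with $A_0=\{0\}$. Given the output $\tilde D_i$ for anchors $A_i$, run a non-private constant-factor approximation for metric $k$-median or $k$-means on $\tilde D_i$ [GT08]. Scale any center outside $\mathbb B$ to norm one, and call the result $A_{i+1}$. A center $c$ moves by $\mathrm{dist}(c,\mathbb B)$, which is at most $\|c-y\|+\mathrm{dist}(y,C^*)$ for every $y$. Hence, for an absolute constant $\rho\ge1$,
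$$\mathrm{cost}_{A_{i+1}}(\tilde D_i)\le\rho\,\mathrm{cost}_{C^*}(\tilde D_i).$$

Write $a_i=\mathrm{cost}_{A_i}(D)$. Applying (1) to $A_{i+1}$ and to $C^*$ gives
$$(1-\alpha')a_{i+1}-\alpha'a_i-\beta'\le\rho\big((1+\alpha')\mathrm{OPT}+\alpha'a_i+\beta'\big).$$
If $\alpha'\le1/(10\rho)$, this yields $a_{i+1}\le a_i/2+O(\mathrm{OPT}+\beta')$. Since $a_0\le1$, the anchors of the last round have cost $O(\mathrm{OPT}+\beta'+1/n)$.

As $\mathrm{OPT}\le\mathrm{cost}_C(D)$, the error in the last round is $O(\alpha')\,\mathrm{cost}_C(D)+O(\beta'+1/n)$. Take $\theta=\Theta(\alpha^2)$ sufficiently small. Then $M=(2/\alpha)^{O(\log\kappa)}$. ∎

The rest of the section proves Theorem 6. We have $M\ge1/\theta$, and Lemma 3 gives $M>\kappa(1/\theta)$. The cube number is used only through the following consequence.

**(P)** For $x\ne0$, there are no $M$ disjoint sets $U$ that each satisfy $\|x_U\|\ge\theta\|x\|$.

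### 3.1 Shapes and Weights

A *level* of $x$ is the set of all coordinates at which $x$ takes one given nonzero value. A level $S$ has *class* $s$ if $2^s\le|S|<2^{s+1}$. The *shape* of $x$ is the list of the values and sizes of its levels.

**Observation 7.** If $|U\cap S|\le|S|/M$ for every level $S$ of $x$, then $\|x_U\|\le\theta\|x\|$.

*Proof.* There are $M$ disjoint sets on each of which $x$ restricts to a rearrangement of $x_U$. Apply (P). ∎

**Lemma 8.** There are an integer $\Gamma=M^{O(1)}$ and an efficiently computable map $x\mapsto\bar x$ such that:

1. $|\bar x|\le|x|$ coordinatewise, and $\|x-\bar x\|\le4\theta\|x\|$;
2. $\bar x$ has at most $\Gamma$ levels of each class;
3. if $1/n\le\|x\|\le2$, the shape of $\bar x$ lies in an explicit list of $d^{M^{O(1)}}\log(2n)$ shapes, all satisfying item 2.

*Proof.* Put $\bar 0=0$. For $x\neq0$ we take three steps.

*Step 1.* Delete the entries of magnitude below $\theta\|x\|_\infty/d$, and round the other magnitudes down to powers of $1+\theta$. The result $y$ satisfies $\|x-y\|\le2\theta\|x\|$.

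*Step 2.* Let $\mu_s$ be the largest magnitude of a level of $y$ of class at least $s$, or $0$ if there is none. A level of class $s$ has magnitude $\mu_s(1+\theta)^{-j}$ for an integer $j\ge0$, which we call its *depth*. There are at most two levels of each class and depth, one for each sign.

Fix $j$. Charge each level of depth $j$ and class $s$ to a level of magnitude $\mu_s$ and class at least $s$. The levels charged to a level $S$ of class $s'$ have total size at most $\sum_{s\le s'}2\cdot2^{s+1}\le8|S|$. So the depth-$j$ part of $y$ is a sum of eight vectors, each dominated by a rearrangement of $(1+\theta)^{-j}|y|$.

Choose $j_0=O(\theta^{-1}\log(1/\theta))$ with $\sum_{j\ge j_0}8(1+\theta)^{-j}\le\theta$. Delete all levels of depth at least $j_0$. This costs at most $\theta\|x\|$ and gives item 2 with $\Gamma=2j_0$.

*Step 3.* Shrink each remaining level of class $s$ to the largest possible size of the form $2^s+i\lceil2^s/M\rceil$ with $0\le i<M$. The level keeps its class and loses at most a $1/M$ fraction of its coordinates. By Observation 7, this costs at most $\theta\|x\|$.

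It remains to count shapes. There are $O(\theta^{-1}\log(nd))$ choices for $\mu_0$. Given $\mu_0$, the sequence $(\mu_s)$ is nonincreasing, has length at most $1+\log_2d$, and takes values in a set of size $O(\theta^{-1}\log(d/\theta))$. So there are $d^{M^{O(1)}}$ choices for it. Each triple of class, depth and sign then has at most $M+1$ possible sizes, which contributes a factor of at most $(M+1)^{\Gamma(1+\log_2d)}$. We list all such shapes of total size at most $d$. ∎

Call a vector *regular* if it satisfies item 2. A regular vector has $L\le\Gamma(1+\log_2d)$ levels. Summing over classes shows that, for every real $N>0$,
$$\text{its levels of size less than }N\text{ have total size at most }4\Gamma N.\tag{2}$$
For a set $B\subseteq[L]$ of level indices, $x_B$ denotes the restriction of $x$ to those levels.

**Lemma 9.** From the shape of a regular $x\ne0$ one can compute, in time $d^{O(\Gamma)}$, weights $w_1,\dots,w_L\ge0$ of total at most $1$ such that
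$$\|x_B\|\le\big(\theta+M\,w(B)\big)\|x\|\qquad\text{for all }B\subseteq[L].$$

*Proof.* The conditions form a linear program with $O(2^L)$ constraints, so it suffices to prove feasibility. Scale so that $\|x\|=1$.

Among all families of disjoint sets $B_1,\dots,B_r\subseteq[L]$, choose one that maximizes $\sum_j(\|x_{B_j}\|-\theta)$. Every term is nonnegative, so $r<M$ by (P).

Let $f_j$ be a functional of dual norm one with $f_j(x_{B_j})=\|x_{B_j}\|$. By sign invariance, we may take its coefficients to agree in sign with $x$. Put $w_\ell=f_j(x_{\{\ell\}})/M$ for $\ell\in B_j$, and $w_\ell=0$ for all other $\ell$. The total weight is at most $r/M\le 1$.

For any $B$ we have $\|x_{B_j\setminus B}\|\ge\|x_{B_j}\|-M\,w(B\cap B_j)$. So the value of the family $B_1\setminus B,\dots,B_r\setminus B,B$ is at least the maximum plus $\|x_B\|-\theta-M\,w(B)$. This last quantity is therefore at most zero. ∎

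### 3.2 Comparing Distances

Set
$$R=16\Gamma M,\qquad V=\Gamma R^2,\qquad\tau=\frac1{2MV}.$$
Note that $\tau<10^{-3}$ and $1/\tau=M^{O(1)}$.

Given a regular vector $c$ and an integer $N\ge1$, consider the levels of $c$ with size in $[N/R,RN]$. There are at most $\Gamma(2\log_2R+2)\le\Gamma R$ of them. Cut each one, in a fixed way, into at most $R$ *pieces* of size at most $N$. Let $\mathcal T(c,N)$ be the family of these pieces, so $|\mathcal T(c,N)|\le V$.

Let $x,x'$ have the same regular shape, with corresponding levels $S_\ell,S'_\ell$ of size $N_\ell$. Call $\ell$ *mismatched for $c$* if
$$\big||S_\ell\cap T|-|S'_\ell\cap T|\big|>\tau N_\ell\quad\text{for some }T\in\mathcal T(c,N_\ell).$$

**Lemma 10.** If $B$ is the set of mismatched indices, then
$$\big|\|x-c\|-\|x'-c\|\big|\le2\|x_B\|+2\theta\|x\|+4\theta\|c\|.$$

*Proof.* For each $\ell\notin B$, partition $[d]$ into:

- the pieces in $\mathcal T(c,N_\ell)$;
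- the union $E_\ell$ of the levels of $c$ smaller than $N_\ell/R$;
- the remainder $G_\ell$, made up of the zeros of $c$ and its levels larger than $RN_\ell$.

By (2), $|E_\ell|\le N_\ell/(4M)$. Inside each piece, and inside $G_\ell$, pair as many elements of $S_\ell$ as possible with elements of $S'_\ell$.

Write $\partial(T)=|S_\ell\cap T|-|S'_\ell\cap T|$. These differences sum to zero over the partition, so $\partial(G_\ell)_+\le|E_\ell|+\sum_T(-\partial(T))_+$, where $T$ ranges over the pieces. The number of unpaired elements of $S_\ell$ is thus at most
$$|E_\ell|+\sum_T\partial(T)_++\partial(G_\ell)_+\le2|E_\ell|+V\tau N_\ell\le N_\ell/M .$$

Split the support of $x$ into three sets. The set $I$ holds the coordinates paired inside a piece, $F$ holds those paired inside some $G_\ell$, and $U$ holds the rest, including all mismatched levels. Define $I',F',U'$ for $x'$ in the same way. Observation 7 gives
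$$\|x'_{U'}\|=\|x_U\|\le\|x_B\|+\theta\|x\|.$$

A level $T$ of $c$ meets $F$ only in levels $S_\ell$ with $N_\ell<|T|/R$. By (2), $|F\cap T|\le|T|/M$. Hence $\|c_F\|\le\theta\|c\|$, and likewise $\|c_{F'}\|\le\theta\|c\|$.

Extend the norm to $\mathbb R^{2d}$ by taking the largest norm of any $d$ coordinates. The extension is again a symmetric norm. Put
$$y=(x_I-c,\ x_F),\qquad y'=(x'_{I'}-c,\ x'_{F'}).$$
Since $c$ is constant on each piece, the pairing shows that $y'$ is a rearrangement of $y$.

Apart from zero entries, $x-c-x_U+c_F$ is a rearrangement of $y+(c_F,0)$. Therefore
$$\big|\|x-c\|-\|y\|\big|\le\|x_U\|+2\|c_F\|.$$
The same bound holds for the primed objects. Adding the two proves the lemma. ∎

### 3.3 Hashing and Resampling

Fix a nonzero regular shape, with level sizes $N_1,\dots,N_L$ and the weights of Lemma 9. Call $\ell$ *short* if $N_\ell<\tau^{-4}\ln(2kd)$, and *long* otherwise. Put
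$$\lambda=\tau^{-5}\ln(2k),\qquad t_\ell=\Big\lceil128\,\tau^{-8}\Big(\ln\frac{2V}{\tau^5}+\lambda w_\ell+N_\ell\cdot\mathbf 1[\ell\text{ is short}]\Big)\Big\rceil .$$

For each $\ell$, draw $t_\ell$ random subsets of $[d]$, called the *filters* of $\ell$. Each coordinate enters each of them with probability $1/(2N_\ell)$, and all choices are independent.

The *hash* of a vector of this shape records, for each $\ell$, which filters of $\ell$ miss its level $S_\ell$. By (2), the length of the hash is
$$\sum_\ell t_\ell=M^{O(1)}\log(kd).\tag{3}$$

Let $P$ be a finite multiset of vectors of this shape, fixed before the filters are drawn. A *cell* consists of the members of $P$ with a given hash. Its *marginals* $p\in\mathcal K$ are defined by letting $p_{i\ell}$ be the fraction of its members with $i\in S_\ell$.

Suppose each cell is given some $\tilde p\in\mathcal K$ with $\|\tilde p-p\|_1\le\tau^2$, which may depend on the filters. Applying Theorem 4 to $\tilde p$ gives the levels of a vector of the same shape. We call this vector the cell's *sample*.

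**Lemma 11.** Let $x$ be uniform in $P$, and let $x'$ be the sample of its cell. For every fixed $C=\{c_1,\dots,c_k\}\subseteq\mathbb R^d$,
$$\mathbb E\,|\mathrm{cost}_C(x')-\mathrm{cost}_C(x)|\le O(\sqrt\theta)\cdot\mathbb E\big[\mathrm{cost}_C(x)+\|x\|^z\big].$$

*Proof.* Let $B_j$ be the set of indices mismatched for $\bar c_j$. The main step is to show that
$$\mathbb E\max_jw(B_j)\le10\tau.\tag{4}$$

For $|T|\le N_\ell$, define the *estimate* of $(x,\ell,T)$ to be the fraction of the filters of $\ell$ that miss $S_\ell\cup T$. It depends on $x$ only through its hash. Its mean is $g(|S_\ell\cup T|)$, where $g(u)=(1-\frac1{2N_\ell})^u$. Call the estimate *accurate* if it is within $\tau^4/16$ of this mean.

On $[0,2N_\ell]$ we have $g\ge1/4$, and so $|g'|\ge1/(8N_\ell)$. This has the following consequence.

**(E)** If two accurate estimates for the index $\ell$ are equal, then the sizes of the two unions differ by at most $\tau^4N_\ell$.

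The *tests* of $(\ell,j)$ are the pieces in $\mathcal T(\bar c_j,N_\ell)$ if $\ell$ is long, and all subsets of these pieces if $\ell$ is short. Let $\mathrm{Fail}_j(x)$ be the set of $\ell$ for which some test has an inaccurate estimate.

**Claim 12.** For each fixed $x$, $\ \mathbb E\max_jw(\mathrm{Fail}_j(x))\le2\tau^5$.

*Proof.* There are at most $V$ tests if $\ell$ is long, and at most $V2^{N_\ell}$ if it is short. By Hoeffding's inequality, each is inaccurate with probability at most $2e^{-t_\ell\tau^8/128}$. Hence $\Pr[\ell\in\mathrm{Fail}_j(x)]\le\tau^5e^{-\lambda w_\ell}$. These events are independent across $\ell$, so
$$\mathbb E\,e^{\lambda w(\mathrm{Fail}_j(x))}\le\prod_\ell\big(1+\tau^5(1-e^{-\lambda w_\ell})\big)\le e^{\tau^5\lambda}.$$
By Jensen's inequality, the expected maximum is at most $(\ln k+\tau^5\lambda)/\lambda\le2\tau^5$. ∎

Let $x^*$ be a fresh uniform member of the cell of $x$, with levels $S^*_\ell$. Whatever the filters are, $x^*$ is uniform in $P$. It is therefore independent of the filters, and Claim 12 applies to it too. Define
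$$q_{\ell j}=\Pr\big[\ell\in\mathrm{Fail}_j(x)\cup\mathrm{Fail}_j(x^*)\ \big|\ x,\text{ filters}\big],$$
and call $\ell$ *reliable for $j$* if $q_{\ell j}\le\tau^4$. A reliable $\ell$ is not in $\mathrm{Fail}_j(x)$, since otherwise $q_{\ell j}=1$. Claim 12 gives
$$\mathbb E\max_jw(\{\ell:\ell\text{ is unreliable for }j\})\le\tau^{-4}\,\mathbb E\max_j\sum_\ell w_\ell q_{\ell j}\le4\tau.\tag{5}$$

In the next two claims we condition on $x$ and the filters.

**Claim 13.** Except with probability $\tau$, there is no pair $(\ell,j)$ such that $\ell$ is long, reliable for $j$, and in $B_j$.

*Proof.* Let $\ell$ be long and reliable for $j$, and let $T\in\mathcal T(\bar c_j,N_\ell)$. If $\ell\notin\mathrm{Fail}_j(x^*)$, then by (E) the numbers $|S_\ell\cap T|$ and $|S_\ell^*\cap T|$ differ by at most $\tau^4N_\ell$. Averaging over $x^*$ gives
$$\Big||S_\ell\cap T|-\sum_{i\in T}p_{i\ell}\Big|\le2\tau^4N_\ell .$$
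Replacing $p$ by $\tilde p$ adds at most $\tau^2$.

A mismatch on $T$ therefore requires $|S'_\ell\cap T|$ to deviate from its mean by more than $\tau N_\ell/2$. By Theorem 4, this has probability at most $2e^{-\tau^2N_\ell/2}\le2(2kd)^{-1/(2\tau^2)}$. A union bound over the at most $kdV$ triples $(j,\ell,T)$ completes the proof. ∎

**Claim 14.** There is a random set $Z\subseteq[L]$ with $\mathbb E\,w(Z)\le4\tau$ such that the following holds except with probability $\tau^2$. For all $j$, every short $\ell\in B_j$ that is reliable for $j$ lies in $Z$.

*Proof.* Call $i\in S_\ell$ *stable* if $p_{i\ell}\ge1-\tau^2$. Let $Z$ be the set of $\ell$ for which more than $\tau N_\ell/2$ stable coordinates are missing from $S'_\ell$. The expected number missing is at most $\tau^2N_\ell+\tau^2\le2\tau^2N_\ell$. By Markov's inequality, $\Pr[\ell\in Z]\le4\tau$. Note that $Z$ does not depend on $j$.

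Let $W_\ell$ be the set of coordinates that lie in none of the filters of $\ell$ that miss $S_\ell$. This set is determined by the hash and the filters, and it contains the $\ell$-th level of every member of the cell. So $p_{i\ell}=0$ for $i\notin W_\ell$, and $\tilde p$ has total mass at most $\tau^2$ on such pairs $(i,\ell)$. Except with probability $\tau^2$, we therefore have $S'_\ell\subseteq W_\ell$ for all $\ell$. Assume this holds.

Let $\ell\notin Z$ be short and reliable for $j$, and let $T\in\mathcal T(\bar c_j,N_\ell)$. The test $(W_\ell\setminus S_\ell)\cap T$ has the same estimate as the empty test. By (E), its size is at most $\tau^4N_\ell$. In particular,
$$|(S'_\ell\setminus S_\ell)\cap T|\le\tau^4N_\ell .$$

The same argument gives $|(W_\ell\setminus S^*_\ell)\cap T|\le\tau^4N_\ell$ whenever $\ell\notin\mathrm{Fail}_j(x^*)$. Since $S_\ell\subseteq W_\ell$, averaging over $x^*$ yields
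$$\sum_{i\in S_\ell\cap T}(1-p_{i\ell})\le2\tau^4N_\ell .$$
So $S_\ell\cap T$ has at most $2\tau^2N_\ell$ unstable coordinates. As $\ell\notin Z$,
$$|(S_\ell\setminus S'_\ell)\cap T|\le2\tau^2N_\ell+\tau N_\ell/2\le\tau N_\ell .$$
Both set differences have at most $\tau N_\ell$ elements in $T$, so $\ell\notin B_j$. ∎

The total weight is at most $1$, so (5) and Claims 13 and 14 give (4).

We now pass from mismatches to costs. Put $\Delta=\min\{2,\ 4\theta+2M\max_jw(B_j)\}$. By (4), $\mathbb E\Delta\le4\theta+10/V\le5\theta$. Lemmas 8, 9 and 10, together with the trivial bound $\|x-x'\|\le2\|x\|$, show that for all $j$,
$$\big|\|x-c_j\|-\|x'-c_j\|\big|\le\Delta\|x\|+12\theta\|c_j\| .$$

Let $u=\mathrm{dist}(x,C)+\|x\|$. The centers nearest to $x$ and to $x'$ have norm at most $3u$, and $\mathrm{dist}(x,C)+\mathrm{dist}(x',C)\le2u$. Therefore
$$|\mathrm{cost}_C(x')-\mathrm{cost}_C(x)|\le\big(\Delta\|x\|+36\theta u\big)(2u)^{z-1}.$$
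The norm $\|x\|$ is constant on $P$ and at most $u$, and $\mathbb E\Delta^2\le10\theta$. By Cauchy–Schwarz, the expectation of the right side is $O(\sqrt\theta)\,\mathbb E u^z$. This proves the lemma. ∎

### 3.4 The Private Algorithm

*Proof of Theorem 6.* For each record $y$, let $a$ be its nearest anchor. Its *residual* is $x=\overline{y-a}$, except that $x=0$ if $\|y-a\|<1/n$. Add the zero shape, with an empty hash and sample $0$, to the list of Lemma 8.

A *label* consists of an anchor, a shape from the list, and a bit string of the hash length for that shape. Each label has one counter for its number of records. For each pair $(i,\ell)$, it has another counter for the number of its records whose residual has $i\in S_\ell$. By Lemma 8 and (3), the total number of counters is
$$K=(kd)^{M^{O(1)}}\log(2n).$$
Set
$$J=\Big\lceil\frac{kd\ln(6n)}\theta\Big\rceil,\qquad\sigma=\frac{2(d+1)J}\varepsilon,\qquad\Lambda=\sigma\ln(6nJK),\qquad\Lambda'=\frac{4d^2\Lambda}{\tau^2}.$$

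Repeat the following $J$ times independently, and let $\tilde D$ be the concatenation of the outputs.

1. Draw filters for every shape. Label each record by its anchor and by the shape and hash of its residual.
2. Add Laplace noise of scale $\sigma$ to all $K$ counters.
3. Keep the labels whose noisy size $\tilde n$ is at least $\Lambda'$. For each of them, divide its other noisy counters by $\tilde n$, and let $\tilde p$ be an $\ell_1$-nearest point of $\mathcal K$.
4. For each kept label, draw a sample $x'$ from $\tilde p$. Output $\lfloor\tilde n-\Lambda\rfloor$ copies of $a+x'$, where $a$ is the label's anchor.
5. Pad with copies of the origin, or truncate, to obtain exactly $n$ points.

The running time is as claimed.

*Privacy.* Given the filters, the label of a record depends on that record alone. The record contributes to at most $d+1$ counters in each repetition. The total $\ell_1$-sensitivity is thus at most $2(d+1)J$, and the algorithm is $\varepsilon$-DP.

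*Effect of the noise.* With probability at least $1-\frac1{6n}$, all noise values have magnitude at most $\Lambda$. Fix such values. The set of labels does not depend on the filters, so the filters keep their distribution and the repetitions remain independent.

Every kept label is now nonempty, and each of its normalized counters is within $2\Lambda/\tilde n$ of the true marginal. The projection at most doubles the $\ell_1$-error, so
$$\|\tilde p-p\|_1\le4d^2\Lambda/\tilde n\le\tau^2 .$$

Step 4 outputs no more points for a label than the label has records. For every label, kept or not, the shortfall is at most $2\Lambda'$. All output points have norm at most $3$.

Consider the ideal output in which every record is replaced by $a+x'$, using $\tilde p=p$ for the discarded labels. Its cost differs from that of the actual repetition by $O(\beta_0)$, where $\beta_0=K\Lambda'/n$.

*One set of centers.* Fix $C$, and put $\Phi=\mathrm{cost}_C(D)+\mathrm{cost}_A(D)$. Replacing $y$ by $a+x$ moves it by at most $4\theta\|y-a\|+1/n$. This changes the cost by $O(\theta\Phi+1/n)$.

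Now apply Lemma 11 to each group of records with a common anchor $a$ and a common shape, using the centers $C-a$. It follows that the absolute error of one repetition has expectation $O(\sqrt\theta\,\Phi+\beta_0)$. Since $\|a+x'-y\|\le2\|y-a\|$, this error is also always $O(\Phi+\beta_0)$.

By Hoeffding's inequality, the average of the $J$ absolute errors is $O(\sqrt\theta\,\Phi+\beta_0)$, except with probability $e^{-2\theta J}$.

*All sets of centers.* The ball $\mathbb B$ has a $1/n$-net of size at most $(3n)^d$. A union bound over $k$-tuples from the net gives failure probability at most $(3n)^{kd}e^{-2\theta J}\le\frac1{6n}$. Moving the centers to the net changes every cost by $O(1/n)$. This proves (1) with $\beta'=O(\beta_0)$. ∎

**Remark.** With $A=\{0\}$, every output point of a successful run is either the origin or a rearrangement of a rounded-down record. So $\tilde D\subseteq\mathbb B$, and the error in (1) is at most $5\alpha'+\beta'$. For every finite $p$ and all constants $\alpha,\beta>0$, this gives a polynomial-time estimator in the exact sense of [GGK+26].

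## 4 Hardness from Large Cubes

In this section and the next, security is against non-uniform circuits.

**Theorem 15.** There is an absolute constant $\alpha_0>0$ such that the following holds, even for $k=4$. Consider any sequence of symmetric norms on $\mathbb R^d$, with cube numbers $\kappa_d$.

1. If one-way functions exist and $\kappa_d\ge d^{\Omega(1)}$, there is no polynomial-time private estimator of accuracy $(\alpha_0,\alpha_0)$.
2. If subexponentially secure one-way functions exist and $\kappa_d$ is not bounded by any polynomial in $\log d$, there is no quasi-polynomial-time private estimator of that accuracy.

The proof adapts the reduction of [GGK+26] to approximate cubes and to $k$-median. Following that paper, a *$\gamma$-promise sanitizer* maps datasets in $\{\pm1\}^m$ to datasets in $\{\pm1\}^m$ with this guarantee: with probability at least $2/3$, every 3-literal clause that holds on all input records holds on at least a $\gamma$ fraction of the output.

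**Theorem 16 ([UV20]; see Appendix A).** There is a constant $\gamma<1$ such that the following holds for every constant $\varepsilon$ and all large $m$. If one-way functions exist, no $(\varepsilon,1/n^{\omega(1)})$-DP $\gamma$-promise sanitizer on $n\ge m$ records has circuit size $\mathrm{poly}(m)$. If subexponentially secure one-way functions exist, then for some $c>0$ none has size $2^{m^c}$.

Both of our reductions work in the ball of radius $100$. After rescaling, a $(k,\alpha_0,\alpha_0)$-coreset preserves the cost of any $k$ centers in this ball to within $\xi=5\cdot10^4\alpha_0$. Vectors and functionals that depend on the norm are hard-wired into the reductions. The parameters leave constant slack, so these objects may be rounded to polynomially many bits.

**Observation 17.** Suppose $|C|<k$, and $\|x\|=\mathrm{dist}(x,C)=\rho$ for all $x\in D$. Then such a coreset $\tilde D$ satisfies
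$$\mathbb E_{y\sim\tilde D}\max\{\|y\|,\mathrm{dist}(y,C)\}^z\le\rho^z+3\xi .$$

*Proof.* The function being averaged equals $\mathrm{cost}_{\{0\}}+\mathrm{cost}_C-\mathrm{cost}_{C\cup\{0\}}$. ∎

*Proof of Theorem 15.* Choose constants $\eta,\xi\le(1-\gamma)/10$. By Lemma 3, there are $m=\kappa_d^{\Omega(1)}$ disjoint vectors $u_i$ of norm at least $1$ with $\rho=\|\sum_iu_i\|\le1+\eta$. Let $f_i$ be a functional of dual norm one with $f_i(u_i)=\|u_i\|$.

Encode each record $a\in\{\pm1\}^m$ as $x=\sum_ia_iu_i$ and run the estimator. Decode each output point $y$ as $(\mathrm{sgn}\,f_i(y))_{i\le m}$. This procedure inherits the privacy of the estimator.

Take a clause that holds on all records, with variables $i_1,i_2,i_3$ and signs $s_1,s_2,s_3$. Let $C=\{2s_ju_{i_j}:j\le3\}$. Subtracting the center of a true literal from $x$ only flips signs, so it leaves a vector of norm $\rho$. For a false literal the norm is at least $3$. Thus Observation 17 applies.

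For every $y$, the maximum in that observation is at least $1$, because the centers have norm at least $2$. If the decoding of $y$ violates the clause, then $s_jf_{i_j}(y)\le0$ for all $j$, and so $\mathrm{dist}(y,C)\ge2$. The fraction of violating points is therefore at most $\rho^z-1+3\xi\le1-\gamma$.

We have built a $\gamma$-promise sanitizer. In the first case its size is $\mathrm{poly}(d)=\mathrm{poly}(m)$. In the second its size is $2^{\mathrm{polylog}(d)}$, which is below $2^{m^c}$ for infinitely many $d$. Both contradict Theorem 16. ∎

## 5 Hardness from Unbounded Cubes

If the cube numbers of a fixed norm tend to infinity very slowly, the bound of Theorem 5 is only barely superpolynomial. To show that it cannot be made polynomial, we use a fine-grained assumption.

An *$(m,b)$-system* has $m$ variables over $\Sigma=\{0,1\}^b$ and arbitrary constraints, each on at most three variables. It *defines* a function $f$ if its solutions, restricted to designated variables, are exactly the pairs $(x,f(x))$.

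**Assumption 18 (Parameterized one-way functions).** For every constant $C_0$ there are constants $t,m$ such that the following holds for infinitely many $b$. Some $(m,b)$-system defines an injective function on $\Sigma^t$ that no circuit of size $2^{C_0b}$ inverts on a $2^{-C_0b}$ fraction of the inputs.

This is an average-case analogue of $\mathrm{FPT}\ne\mathrm W[1]$, and we do not know how to derive it from ordinary one-way functions. It holds if elliptic-curve discrete logarithms are exponentially hard (Appendix A). It places no bound on $m$ in terms of $C_0$, so it does not presuppose the Exponential Time Hypothesis, whose recent refutation is reported in [KKM26].

**Theorem 19.** There is an absolute constant $\alpha_0>0$ such that the following holds under Assumption 18. No symmetric norm on finitely supported sequences with unbounded cube numbers has a polynomial-time private estimator of accuracy $(\alpha_0,\alpha_0)$.

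Fix such a norm, and choose $\alpha_0$ so that $\xi\le1/100$. We first show that a coreset of encoded solutions consists mostly of points that decode to solutions.

**Lemma 20.** Fix $m$. For all large $b$, put $q=2^b$, $k=q^7$ and $d=q^2$. There are polynomial-time maps $\mathrm{Enc}:\Sigma^m\to\mathbb R^d$ and $\mathrm{Dec}:\mathbb R^d\to\Sigma^m\cup\{\bot\}$, with exponents independent of $m$, that have the following property.

Let $D$ consist of encodings of solutions of an $(m,b)$-system. Suppose $\tilde D$ preserves, to within $\xi$, the cost of every set of at most $k$ centers of norm at most $100$. Then $\mathrm{Dec}(y)$ is a solution of the system for at least $3/4$ of the points $y\in\tilde D$.

*Proof.* Let $\eta=10^{-4}$. By Lemma 3, there are disjoint vectors $u_*$ and $(u_g)_{g\in\mathbb F_2^m}$, each of norm at least $1$, whose sum has norm at most $1+\eta$. Their supports have constant size, because they do not depend on $b$.

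For each *position* $g$ and each $\sigma\in\Sigma$, place a copy $u_{g,\sigma}$ of $u_g$ on its own *block* of coordinates. Place $u_*$ outside these blocks. For large $b$, everything fits in $\mathbb R^d$. Writing $a[g]=\bigoplus_{s:g_s=1}a_s$, define
$$\mathrm{Enc}(a)=10\sum_gu_{g,a[g]} .$$
By symmetry, all encodings have the same norm $\rho\in[10,10(1+\eta)]$.

The decoder *marks* every block on which $y$ has norm at least $9$, and no block on which $y$ has norm below $8$. Blocks have constant dimension, so a fixed finite set of linear functionals suffices for this. For each variable $s$, the decoder picks marked blocks $(g,\sigma)$ and $(g+e_s,\sigma')$ and sets $a_s=\sigma\oplus\sigma'$. If some $s$ has no such pair, it returns $\bot$.

*Most points decode.* Let $C_g=\{20u_{g,\sigma}:\sigma\in\Sigma\}$. Subtracting $20u_{g,a[g]}$ from $\mathrm{Enc}(a)$ only flips signs, and every other center of $C_g$ is at distance at least $20$. So Observation 17 applies.

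The quantity $\max\{\|y\|,\mathrm{dist}(y,C_g)\}$ is always at least $10$. It therefore exceeds $11$ for at most a $300\eta+3\xi\le0.06$ fraction of $\tilde D$. When it is at most $11$, the point $y$ has norm at least $9$ on some block at position $g$.

By Markov's inequality, at least a $0.88$ fraction of the points $y$ have $\|y\|\le11$ and a marked block at more than half of the positions. For each $s$, those positions include a pair $g,\,g+e_s$. Hence $\mathrm{Dec}(y)\ne\bot$ for all these points.

*Few points decode to non-solutions.* Call a set of at most six blocks *forbidden* if no encoding of a solution is nonzero on all of them. For each forbidden set, consider the vectors supported on it that have norm at most $22$ overall and at least $16$ on each of its blocks. Take a $1$-net consisting of such vectors, and let $C$ be the union of these nets. Then $|C|=O(q^6)<k$, where the constant depends on $m$ and the norm.

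Every $x\in D$ vanishes on a block of each forbidden set. So $\mathrm{dist}(x,C)\ge16$, while $\|x\pm14u_*\|\le14(1+\eta)<16$. Hence the nonnegative function
$$G=\sum_{c\in\{\pm14u_*\}}\big(\mathrm{cost}_{\{c\}}-\mathrm{cost}_{C\cup\{c\}}\big)$$
vanishes on $D$. Its average on $\tilde D$ is at most $4\xi$.

Suppose that $\|y\|\le11$ and that $\mathrm{Dec}(y)$ violates a constraint. The blocks used to decode the variables of that constraint form a forbidden set. Let $U$ be their union. Since these blocks are marked, $2y_U$ is within distance $1$ of $C$. By sign invariance, $\|y-2y_U\|=\|y\|\le11$. So $\mathrm{dist}(y,C)\le12$.

One of the points $\pm14u_*$ is at distance at least $14$ from $y$. Thus $G(y)\ge14^z-12^z\ge2$, and such points form at most a $2\xi\le0.02$ fraction of $\tilde D$. At least a $0.86$ fraction of the points therefore decode to solutions. ∎

It remains to build a system with many solutions, each of which is hard to find given the others.

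*Proof of Theorem 19.* Suppose there is an estimator with integer exponent $\nu$. By shuffling its input, we may assume that it depends only on the multiset of records. Put
$$r=9\nu+1,\qquad N=q^r,\qquad n=N/8,$$
so that $n\ge(kd)^\nu$ for the parameters of Lemma 20.

Let $\mathcal B$ be the procedure that encodes $n$ assignments, runs the estimator, and decodes a uniformly random output point. It is $(\varepsilon,\delta)$-DP with $\delta=1/n^{\omega(1)}$. Given $n$ solutions of a system, it returns a solution with probability at least $\frac23\cdot\frac34=\frac12$.

Take $f$ and $t$ from Assumption 18, for a constant $C_0$ that will depend only on $\nu$. For a random $\mathbb F_2$-linear map $h$ into $\{0,1\}^{tb}$, the expected number of ordered pairs $(x,x')$ with $h(f(x))=h(f(x'))$ is less than $2\cdot2^{tb}$. By Cauchy–Schwarz, we can fix $h$ so that the image of $F=h\circ f$ covers at least half of $\{0,1\}^{tb}$.

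*The system.* Divide the $tb$ output bits of $F$ into $rt$ segments of at most $\lceil b/r\rceil$ bits each. Fix distinct $\zeta_1,\dots,\zeta_{rt}\in\mathbb F_q$. For each $j$, let $Z_j$ be a uniformly random table that maps $\mathbb F_q$ to strings of the length of segment $j$.

Each of the $N$ polynomials $P$ of degree less than $r$ over $\mathbb F_q$ has a *target*
$$v_P=\big(Z_1(P(\zeta_1)),\dots,Z_{rt}(P(\zeta_{rt}))\big).$$
Each target is uniformly distributed. Two distinct polynomials read at most $r-1$ common table entries, and so at most $b+r$ common bits.

The relation $F(x)=v_P$ between $P$ and $x$ is expressed by a system whose number of variables does not depend on $b$. To build it, start from the system for $f$ and add:

- variables for the coefficients of $P$, and for the steps of Horner's rule at each $\zeta_j$;
- variables that accumulate each segment of $h(f(x))$, one word of $f(x)$ at a time;
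- for each $j$, the binary constraint that segment $j$ equals $Z_j(P(\zeta_j))$.

We use Lemma 20 with this number of variables. Call $P$ *solvable* if $v_P$ lies in the image of $F$. For each solvable $P$, fix a solution as a function of $(P,v_P)$ alone.

*Removing one record.* The expected number of solvable polynomials is at least $N/2$. So, with probability at least $1/3$ over the tables, at least $N/4=2n$ are solvable. Fix such tables.

Let $D$ consist of the solutions for the first $n$ solvable polynomials. Let $D_{-P}$ consist of the solutions for the first $n$ solvable polynomials other than $P$. These multisets differ in at most one record. If $W_P$ is the set of solutions whose polynomial is $P$, privacy gives
$$\sum_P\Pr[\mathcal B(D_{-P})\in W_P]\ge e^{-\varepsilon}\Big(\frac12-N\delta\Big)\ge\frac{e^{-\varepsilon}}4 .$$

Now average over the tables, letting $D_{-P}$ be a fixed default when too few polynomials are solvable. We obtain a polynomial $P^*$ such that $\mathcal B(D_{-P^*})$ contains a preimage of $v_{P^*}$ under $F$ with probability at least $e^{-\varepsilon}/(12N)$.

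*The inverter.* Fix the coins of $\mathcal B$, and all table entries not read by $P^*$, so as to preserve this probability. The only remaining randomness is the uniform string $v=v_{P^*}$.

Every other target depends on at most $b+r$ bits of $v$. Its solvability and its solution can thus be stored in a lookup table with $2^rq$ rows. So a circuit can compute $D_{-P^*}$ from $v$ and then run $\mathcal B$. For large $b$ its size is $q^{O_\nu(1)}$, since the other constants do not affect the exponent.

This circuit finds a preimage $x_v$ under $F$ for at least an $e^{-\varepsilon}/(12q^r)$ fraction of the strings $v$. These preimages are distinct. Applying $h$ and then the circuit to $f(x_v)$ returns $x_v$, so we invert $f$ on at least the same fraction of its inputs. This contradicts Assumption 18 once $C_0$ is large enough in terms of $\nu$. ∎

Theorems 5, 15 and 19 together give the two characterizations.

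**Corollary 21.** Consider symmetric norms that can be evaluated in polynomial time, and either $k$-means or $k$-median.

1. Assume subexponentially secure one-way functions. A sequence of such norms has quasi-polynomial-time private estimators of every constant accuracy if and only if $\kappa_d\le\mathrm{polylog}(d)$.
2. Under Assumption 18, a fixed such norm has polynomial-time private estimators of every constant accuracy if and only if it has finite cotype.

## 6 Conclusion and Open Questions

For symmetric norms, the complexity of private coresets is controlled by the copies of $\ell_\infty$ that the norm contains. When these have bounded dimension, the one-way marginals of polynomially many hash cells are enough to generate a coreset.

Several questions remain. Our additive error is polynomial in $k$ and $d$, but its exponent is large and depends on $\alpha$, and we have not tried to optimize it. Theorem 19 uses a growing number of centers, so the exact boundary of polynomial time for constant $k$ is open. It would also be valuable to prove that theorem from a more standard assumption. Finally, our algorithm relies heavily on permuting coordinates, and norms without this symmetry seem to need a different invariant.

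## Appendix A. The Hardness Assumptions

**The quantitative form of Theorem 16.** The polynomial statement is [UV20, Theorem 4.4], in the formulation of [GGK+26]. We recall the reduction to show that it also gives the subexponential statement.

Take a strongly unforgeable signature scheme with security parameter $\lambda$. The PCP theorem turns its verification circuit into a 3-CNF formula on $m=\mathrm{poly}(\lambda)$ variables. Valid signed messages can be encoded efficiently as satisfying assignments. Any assignment that satisfies a $\gamma$ fraction of the clauses can be decoded efficiently to a valid signed message.

Run the sanitizer on the encodings of $n$ signed random $\lambda$-bit messages. With probability at least $2/3$, some output record decodes to a valid signed message. Take the first such message. One of two cases holds.

- With probability at least $1/3$, it differs from all the signed messages in the input. This is a forgery.
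- For some $i$, it equals the $i$-th input with probability at least $1/(3n)$. Replace that input by a fresh one. By privacy, the original message is still produced with probability at least $e^{-\varepsilon}(\frac1{3n}-\delta)$. But it is now independent of the output, so this probability is at most $2^{-\lambda}$. This is impossible for large $n\le2^{\lambda/2}$.

The forger has size polynomial in $m$ and in the size of the sanitizer. The construction of such signatures from one-way functions [Gol04, Chapter 6] loses only polynomial factors. Subexponential security therefore rules out sanitizers of size $2^{m^c}$ for some $c>0$.

**An instance of Assumption 18.** Let $G$ be a point of order in $[2^\lambda,2^{\lambda+1})$ on an elliptic curve over a prime field of size $2^{O(\lambda)}$. Suppose that, for some $c>0$ and infinitely many $\lambda$, no circuit of size $2^{c\lambda}$ computes discrete logarithms to the base $G$ on a $2^{-c\lambda}$ fraction of the group generated by $G$.

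Given $C_0$, choose an integer $t>2C_0/c$ and put $b=\lfloor\lambda/t\rfloor$. The map $x\mapsto xG$ is injective on $tb$-bit integers. Its value is a sum of $t$ curve points, each read from a table indexed by one word of $x$. Each addition takes a constant number of field operations and equality tests. Schoolbook arithmetic verifies each of these with $O(t^2)$ constraints on $b$-bit words. So the map is defined by a system whose number of variables does not depend on $b$.

A circuit of size $2^{C_0b}$ that inverts the map on a $2^{-C_0b}$ fraction of its inputs computes discrete logarithms on at least a $2^{-C_0b-t-1}$ fraction of the group. For large $\lambda$, this contradicts the supposition.
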